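# LIMIT MODELS FOR THE RELIABILITY OF REGULAR SERIES-PARALLEL SYSTEMS OF ARBITRARY SHAPE AND DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We consider regular systems of independent and identically distributed components, with any number of alternating parallel and series levels. For continuous component distributions, the limit laws of the system lifetime on the log cumulative hazard scale form a Cantor set. They are indexed by words of branching numbers, and each law determines its word. For every growing sequence of systems whose words converge, we then determine exactly which continuous laws are limits of the normalized lifetime for some component distribution on the real line, and we characterize their domains of attraction. No relation between the sizes of the levels is assumed.

**Key-Words:**

- *reliability; series-parallel systems; extreme value theory; domains of attraction; minimax trees.*

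**AMS Subject Classification:**

- 60K10, 60G70, 60F05.

## 1. INTRODUCTION

Large installations are usually assembled in stages. Components are joined in series, the resulting strings are duplicated in parallel, the duplicated blocks are joined in series again, and so on. To replace the reliability function of such a system by a limit model, one needs to know which models are possible and how they depend on the shape of the system.

For one level the answer is Gnedenko's theorem ([8]). For k parallel strings of l components, Chernoff and Teicher ([6]) showed that the square system, k = l, leads to the same three types. Kołowrocki ([10], [11]) obtained a list of ten types under growth assumptions on k and l. Four of them arise when l is of the order of log k, and are analogues of Smirnov's laws for central order statistics ([14]). Reis and Canto e Castro ([13]) proved a Gumbel limit when the components are in a domain of attraction for minima and l satisfies a rate condition, and they set the unrestricted problem as their goal. When the number of levels grows and the branching number is constant, a different limit law was found by Ali Khan, Devroye and Neininger ([2]).

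We treat any number of levels and any branching numbers. There are two main results.

- Theorem 2.1 finds all the limit laws that the structure itself can produce. They correspond one to one with the finite and infinite words of branching numbers. The Gumbel law belongs to the empty word, and the laws of [2] to the constant infinite words.
- Theorem 4.1 gives the exact class of continuous limit laws of any growing sequence of systems whose words converge. Every sequence has a subsequence along which the words converge. The class is determined by a closed group of affine maps and by three geometric conditions, all read from the shape.

Already for n parallel strings the class may be the Gumbel type alone, two of the three classical types, all three, a family of max-semistable laws, or all continuous laws (Example 4.1). For limit laws with atoms we characterize the domains of attraction and prove a necessary condition, but we do not determine the exact class.

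The symmetry argument of Section 3 is classical. It is close to the work of Balkema ([3]) on monotone transformations, and it underlies the theory of max-semistable laws ([5]). It is also known that irregular sequences can produce arbitrary limits for maxima ([9]) and for order statistics ([4]). The main work in Theorem 4.1 is to find the remaining obstructions and to prove that there are no others. The use of univalent functions to control long compositions is borrowed from one-dimensional dynamics ([12]).

### 1.1. Some notions on types

Let $\psi$ be a nondecreasing, nonconstant real function on $\mathbb R$. Nondecreasing functions $\psi_n$ *converge to $\psi$ in type* if, for some $\alpha_n>0$ and $\beta_n$,

$$(\psi_n-\beta_n)/\alpha_n\to\psi$$

at the continuity points of $\psi$. We identify monotone functions that agree at their continuity points.

The constants can always be computed from the values of $\psi_n$ at two fixed continuity points where $\psi$ takes different values. By the convergence of types theorem, if constants $\alpha_n',\beta_n'$ give another nonconstant limit $\psi'$, then $\psi=A\psi'+B$ with $A=\lim\alpha_n'/\alpha_n>0$.

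Throughout, $\Lambda$ is a random variable with distribution function $\exp(-e^{-y})$.

### 1.2. Regular systems of arbitrary depth

A *word* is an empty, finite or infinite sequence of integers $a=(a_1,a_2,\dots)$ with $a_1\ge1$ and $a_j\ge2$ for $j\ge2$.

A *regular system* is given by a word of odd length $m$ and an integer $l\ge1$. It consists of $a_1$ subsystems in parallel, each made of $a_2$ subsystems in series, and so on alternately. The last level consists of $a_m$ parallel strings of $l$ components. Since $a_1=1$ and $l=1$ are allowed, either connection may come first or last. The system of [13] has $a=(k)$.

The component lifetimes are independent with distribution function $F$. As in [11] and [13], $F$ may be any distribution function on $\mathbb R$. Put

$$H=-\log(1-F),\qquad q(x)=F^{\leftarrow}\big(1-\exp(-e^x)\big).$$

Every nondecreasing real function on $\mathbb R$ arises as such a $q$. Define also

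$$\tau(t)=-\log(1-e^{-t}),\qquad \sigma_k(x)=\log\tau(e^x/k),$$

and, for a word $a$ of any finite length $m$,

$$h_a=\sigma_{a_m}\circ\dots\circ\sigma_{a_1},\qquad f_a(y)=h_a(-y),\qquad \varphi_a(y)=\frac{f_a(y)-f_a(0)}{f_a'(0)}.$$

Each $\varphi_a$ is an increasing homeomorphism of $\mathbb R$, and so is $f_a$ when $m$ is odd. The lifetime $T$ of the system satisfies

$$T\overset d=q\big(f_a(\Lambda)-\log l\big).\tag{1.1}$$

To see this, take first standard exponential components. Let $F_0$ be the distribution function of $T$, and $F_j$ that of a subsystem below level $j$. Put $E_j=-\log F_j$ for even $j$ and $E_j=-\log(1-F_j)$ for odd $j$. Then $E_j=\tau(E_{j-1}/a_j)$, $E_m(t)=lt$ and $E_0(T)\overset d=e^{-\Lambda}$, which gives (1.1). The general case follows because $q$ commutes with maxima and minima.

## 2. THE LAWS PRODUCED BY THE STRUCTURE

We write $a^{(n)}\to a$ if every letter of $a$ is eventually the corresponding letter of $a^{(n)}$ and, when $a$ has finite length $j$, the letter $a^{(n)}_{j+1}$ tends to infinity. A missing letter counts as $\infty$. With this convergence the set $\mathcal A$ of all words is compact, by a diagonal argument. It is metrizable, totally disconnected and has no isolated points, so it is a Cantor set.

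**Lemma 2.1.** *Let $\kappa=(1+2^{-1/2})/2$. For a word $a$ of length $m$,*

$$|f_a'(y)|\le(1+e^{-y})\,\kappa^{\lfloor (m-1)_+/2\rfloor}\min\big(1,e^{-f_a(y)}\big).$$

**Proof:** Let $E_0=e^{-y}$, $E_j=\tau(E_{j-1}/a_j)$, $u_j=e^{-E_j}$ and $z_j=\log((1-u_j)/u_j)$. With $k=a_j$ and $u=u_{j-1}$,

$$u_j=1-u^{1/k}\le1-u,\qquad \Big|\frac{dz_j}{dz_{j-1}}\Big|=\frac{1-u}{k(1-u^{1/k})}.$$

Since $k(1-u^{1/k})$ increases with $k$, this derivative is at most $1$, and at most $(1+\sqrt u)/2$ when $k\ge2$. Of two consecutive $u_j$, one is at most $1/2$. Hence each pair of consecutive letters after the first letter contributes a factor at most $\kappa$. Finally, $|dz_0/dy|\le1+E_0$ and

$$\frac{d\log E_m}{dz_m}=\frac{1-u_m}{E_m}\le\min(1,1/E_m).\qquad\square$$

Let $\mathbb H$ be the half-plane $\operatorname{Re}t>0$, and put $\omega_k(t)=\tau(\tau(t)/k)$.

**Lemma 2.2.** *For every finite word $c$, the function $h_c(\log t)$ extends to an injective holomorphic function on $\mathbb H$. Moreover, $|h_c''/h_c'|\le3$ on $\mathbb R$.*

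**Proof:** Let $p$ be injective and holomorphic on the unit disc, with $p(0)=0$. Then

$$\tilde p(t)=t-\log\big(e^tp(e^{-t})\big)$$

is holomorphic on $\mathbb H$. It satisfies $e^{-\tilde p(t)}=p(e^{-t})$ and $\tilde p(t+2\pi i)=\tilde p(t)+2\pi i$, so it is injective.

The choice $p(w)=-\log(1-w)$ gives $\tilde p=-\log\tau$. The choice $p_k(w)=1-(1-w)^{1/k}$ gives $\tilde p_k=\omega_k$. For $k\ge2$ the Taylor coefficients of $p_k$ of order at least one are positive and sum to $1$. Hence $\omega_k$ maps $\mathbb H$ into itself.

Now $h_c(\log t)$ is a composition of maps $t\mapsto t/k$ and $\omega_k$, followed by $\log$ or by $\log\tau$. This proves the first assertion. In particular, $h_c$ is injective and holomorphic on each disc of radius $\pi/2$ with real centre. Bieberbach's inequality ([7], Chapter 2) states that such a function on a disc of radius $r$ has $|h''/h'|\le4/r$ at the centre. $\square$

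**Theorem 2.1.**

1. *The map $a\mapsto\varphi_a$ extends to all of $\mathcal A$, continuously for locally uniform convergence. Every $\varphi_a$ is an increasing homeomorphism of $\mathbb R$.*
2. *Put $Y_a=\varphi_a(\Lambda)$. If $Y_a$ and $Y_b$ are of the same type, then $a=b$.*
3. *Let $F$ be continuous, and let $T_n$ be the lifetime of the regular system $(a^{(n)},l_n)$. Then $\log H(T_n)$ has a nondegenerate limit law under affine normalization if and only if $a^{(n)}$ converges to some $a\in\mathcal A$. The limit is then of the type of $Y_a$, and every $a\in\mathcal A$ occurs.*

**Proof:** (1) If the word $b$ is continued by $c$, then $f_{bc}=h_c\circ f_b$. Lemma 2.2 gives

$$\Big|\log\frac{\varphi_{bc}'(y)}{\varphi_b'(y)}\Big|\le3\,|f_b(y)-f_b(0)|.\tag{2.1}$$

By Lemma 2.1, the right side tends to $0$ locally uniformly as the length of $b$ grows, whatever its letters. So for an infinite word $a$, the functions $\varphi_b$ of its prefixes converge to a limit $\varphi_a$ with positive derivative, and the map is continuous at $a$.

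For a fixed finite word $b$ and a further letter $k\to\infty$,

$$f_{bk}(y)=\log\big(\log k-f_b(y)+O(1/k)\big),$$

where the error term and its derivative are locally uniformly $O(1/k)$. Thus $\varphi_{bk}\to\varphi_b$ and $f_{bk}(y)-f_{bk}(0)\to0$. Applying (2.1) to the word $bk$ proves continuity at $b$.

It remains to show that $\varphi_a$ is onto when $a$ is infinite. For a prefix $b$ there is a point $y$ on each side of $0$ with $|f_b(y)-f_b(0)|=1$. By (2.1), $|\varphi_a(y)|\ge e^{-3}/|f_b'(0)|$, and this is arbitrarily large for long prefixes.

(2) Since $\varphi_a(0)=0$ and $\varphi_a'(0)=1$, the type of $Y_a$ determines $\chi_a(t)=\varphi_a(-\log t)$. This function extends to an injective holomorphic function on $\mathbb H$. For finite words this is Lemma 2.2. For infinite words it follows from the compactness of the family of normalized univalent functions ([7]).

Let $a'$ and $a''$ be obtained by removing the first letter and the first two letters of $a$. Up to nonconstant affine maps, and for words long enough for the expressions to make sense,

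$$\chi_a(t)=\chi_{a'}\big(\tau(t/a_1)\big)=\chi_{a''}\big(\omega_{a_2}(t/a_1)\big),\qquad t>0.\tag{2.2}$$

We claim that $\chi_a$ continues holomorphically, with nonzero derivative, across every imaginary point outside $2\pi ia_1\mathbb Z$. For the empty word, $\chi_a=-\log t$, and this holds at every nonzero imaginary point. For other words put $w=e^{-t/a_1}$, so that $|w|=1$ and $w\ne1$.

- For length one, the claim holds because $-\log(1-w)$ and its derivative are holomorphic and nonzero near $w$.
- For greater length, $p_{a_2}$ has the same properties, and $|p_{a_2}(w)|<1$ because its coefficients are positive. So $\omega_{a_2}(t/a_1)$ lies in $\mathbb H$, and the claim follows from (2.2).

On the other hand, if $a$ is nonempty, then $\chi_a'$ is unbounded along $t=a_1(2\pi i+\varepsilon)$ as $\varepsilon\downarrow0$. For length one this holds because $\tau'(\varepsilon)/\tau(\varepsilon)$ is unbounded. For greater length,

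$$\omega_{a_2}(2\pi i+\varepsilon)=2\pi i+\omega_{a_2}(\varepsilon)\to2\pi i,\qquad \omega_{a_2}'(\varepsilon)\to\infty .$$

Moreover $\chi_{a''}'(2\pi i)\ne0$ by the claim, since $a''$ is empty or begins with a letter at least $2$.

Hence $a$ is empty if no point $2\pi ij$ with $j\ge1$ is singular. Otherwise $a_1$ is the least $j$ for which $2\pi ij$ is singular. Then (2.2) determines $\chi_{a'}$, and all the letters are recovered in turn.

(3) By (1.1), $\log H(T_n)$ is of the type of $Y_{a^{(n)}}$. The equivalence follows from (1), (2), the compactness of $\mathcal A$ and the convergence of types theorem. Every $a$ occurs because the words of odd length are dense in $\mathcal A$. $\square$

For instance, $Y_\emptyset=\Lambda$, and $Y_{(k)}$ has the type of the distribution function $(1-\exp(-e^y))^k$.

**Remark 2.1.** Regularity cannot be dropped. Take standard exponential components, points $y_1<\dots<y_r$, and numbers $c_j\in(0,1]$ with $c_r=1$. Let block $j$ consist of $\lfloor\exp(n^3+ny_j)\rfloor$ strings of length $n^3$ and $\lfloor e^n\log(1/c_j)\rfloor$ strings of length $n$, all in parallel. For $y\ne y_j$, it has failed by time $1+y/n^2$ with probability tending to $c_j1\{y>y_j\}$.

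Joining the blocks in series gives any finitely supported limit law, and a diagonal argument then gives every law. For general monotone systems, the analogous fact is due to Ahlberg and Steif ([1]).

## 3. CHARACTERIZATION OF THE DOMAINS OF ATTRACTION

From now on we fix regular systems $(a^{(n)},l_n)$ such that

$$\text{the number of components tends to infinity and } a^{(n)}\to a.\tag{3.1}$$

For two levels, the second condition says that $k_n\to\infty$ or that $k_n$ is eventually constant.

The *window* of the $n$-th system is the affine map $g_n(y)=x_n+s_ny$, with *centre* and *width*

$$x_n=f_{a^{(n)}}(0)-\log l_n,\qquad s_n=f_{a^{(n)}}'(0).$$

It depends only on the shape. By (1.1),

$$T_n\overset d=q\big(g_n(Y_{a^{(n)}})\big).\tag{3.2}$$

We measure the distance between increasing affine maps $g(y)=x+sy$ and $g'(y)=x'+s'y$ by the hyperbolic metric,

$$\cosh d(g,g')=1+\frac{(x-x')^2+(s-s')^2}{2ss'}.$$

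This metric is invariant under composition on the left.

**Lemma 3.1.** *We have $s_n\le2$ and $d(g_n,\mathrm{id})\to\infty$.*

**Proof:** The bound is Lemma 2.1. Suppose that, along a subsequence, $x_n$ is bounded and $s_n$ is bounded away from $0$. By Lemma 2.1, the length of $a^{(n)}$ is bounded and $f_{a^{(n)}}(0)$ is bounded above. Hence both $l_n$ and $f_{a^{(n)}}(0)$ are bounded.

Write $a^{(n)}=bk$, where $k$ is the last letter. Since $f_{bk}=\sigma_1(f_b-\log k)$, it follows that $f_b(0)-\log k$ is bounded and $|f_b'(0)|$ is bounded away from $0$. The same argument then bounds $k$ and $f_b(0)$. Repeating it bounds every letter, which contradicts (3.1). $\square$

**Proposition 3.1.** *The variables $(T_n-\beta_n)/\alpha_n$ have a nondegenerate limit law if and only if $(q\circ g_n-\beta_n)/\alpha_n$ converges to a nonconstant real function $\psi$ at its continuity points. The limit is the law of $\psi(Y_a)$. It is continuous if and only if $\psi$ is strictly increasing.*

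**Proof:** Convergence in law is equivalent to convergence of the quantile functions at continuity points. By (3.2), this is convergence of $(q\circ g_n\circ\varphi_{a^{(n)}}-\beta_n)/\alpha_n$. By Theorem 2.1, the maps $\varphi_{a^{(n)}}$ and their inverses converge locally uniformly to $\varphi_a$ and its inverse. The last assertion holds because $Y_a$ has a continuous, strictly increasing distribution function. $\square$

Let $\mathbb G$, the *group of the shape*, be the closed group generated by all limit points of $g_n^{-1}g_m$ as $n,m\to\infty$. Call $\psi$ *stable* if for each $e\in\mathbb G$ there are $A>0$ and $B$ with $\psi\circ e=A\psi+B$.

**Proposition 3.2.** *Every limit $\psi$ in Proposition 3.1 is stable. If $g_n^{-1}g_m\to e$ along some sequence of pairs $n,m\to\infty$, then $\alpha_m/\alpha_n$ tends to the corresponding factor $A$.*

**Proof:** Along these pairs, $(q\circ g_m-\beta_n)/\alpha_n\to\psi\circ e$ and $(q\circ g_m-\beta_m)/\alpha_m\to\psi$. Apply convergence of types. The same theorem shows that the maps preserving the type of $\psi$ form a closed group. $\square$

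A group without nontrivial translations is abelian, so its elements have a common fixed point. A closed group containing both a nontrivial translation and a nontrivial dilation contains all translations, by conjugation. There are therefore four cases.

- **Case I.** $\mathbb G$ is trivial. Every $\psi$ is stable.
- **Case II.** $\mathbb G$ consists of dilations about a point $y_0$, with ratios in $(0,\infty)$ or in a cyclic subgroup of it. Up to an additive constant, the strictly increasing stable functions are those satisfying $\psi(y_0+ry)=r^\alpha\psi(y_0+y)$ for some $\alpha>0$ and all these ratios $r$.
- **Case III.** $\mathbb G$ consists of the translations by $t\in\Theta$, where $\Theta=\mathbb R$ or $\Theta=\lambda\mathbb Z$ with $\lambda>0$. Stability means that $\psi(y+t)=e^{\gamma t}\psi(y)+B_t$ for $t\in\Theta$. We call $\gamma$ the *index* of $\psi$. If $\Theta=\mathbb R$, then $\psi$ has the type of $(e^{\gamma y}-1)/\gamma$, read as $y$ when $\gamma=0$.
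- **Case IV.** $\mathbb G$ contains all translations and a nontrivial dilation. Only affine functions are stable.

## 4. LIMIT MODELS FOR A SYSTEM OF ARBITRARY SHAPE

In Case III stability is not sufficient. To describe the obstructions, fix a maximal family of windows at mutual distances at least $1$, and call its members *reduced*.

An *$R$-chain* is a finite or infinite sequence of reduced windows with strictly monotone centres and consecutive distances at most $R$. A *chain* is an $R$-chain for some $R$. The shape has an *overpass* if there are $R$, numbers $u<v$, reduced windows $g_{n_j}$ with $n_j\to\infty$, and finite $R$-chains $C_j$ such that

- the centres of $C_j$ span an interval containing $g_{n_j}[u,v]$, and
- the largest width in $C_j$ is $o(s_{n_j})$.

**Theorem 4.1.** *Assume (3.1). A continuous law is the limit of $(T_n-\beta_n)/\alpha_n$, for some distribution function $F$ on $\mathbb R$ and some constants $\alpha_n>0$ and $\beta_n$, if and only if it is the law of $\psi(Y_a)$, where $\psi$ is strictly increasing and stable and, in Case III, its index satisfies:*

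1. *$\gamma\le0$ if the centres of some infinite chain increase to a finite limit;*
2. *$\gamma\ge0$ if the centres of some infinite chain decrease to a finite limit;*
3. *$\gamma=0$ if the shape has an overpass.*

By Proposition 3.1, the question is whether there is a nondecreasing $q$ such that $q\circ g_n\to\psi$ in type. For stable $\psi$ it is enough to obtain this along the reduced windows. Indeed, every window is within distance $1$ of a reduced one, and the limit points of their relative positions belong to $\mathbb G$. In the next two lemmas and in the proof of the theorem, all windows are therefore reduced.

The first lemma assembles $q$ from local models.

**Lemma 4.1.** *Let $\mathcal P$ be a countable family of open intervals. Suppose that each $P\in\mathcal P$ carries a strictly increasing function $m_P$, bounded near the finite endpoints of $P$, and that an interval $P(n)\in\mathcal P$ is assigned to each large $n$. Assume:*

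*(a) $g_n^{-1}P(n)$ eventually contains every compact set, and $m_{P(n)}\circ g_n\to\psi$ in type;*

*(b) if two members of $\mathcal P$ meet, one has length at most $1/2$ and at most a quarter of the length of the other;*

*(c) for each $K$, the members shorter than $P(n)$ that meet $g_n[-K,K]$ have length $o(s_n)$, uniformly.*

*Then $q\circ g_n\to\psi$ in type for some nondecreasing real function $q$.*

**Proof:** The members of length at least $1$ are disjoint. Choose a strictly increasing $q_0$ which on each of them is an increasing affine function of $m_P$.

For $j\ge1$, the members with length in $[2^{-j},2^{1-j})$ are also disjoint. On each of them, replace $q_{j-1}$ by the affine function of $m_P$ that has the same one-sided limits at the endpoints. The resulting function $q_j$ is strictly increasing, and

$$q_{j-1}(x-2^{1-j})\le q_j(x)\le q_{j-1}(x+2^{1-j}).\tag{4.1}$$

So the $q_j$ are locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise to some $q$.

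Suppose that $P(n)$ is treated at stage $j$, and that all later members meeting $g_n[-K,K]$ have length at most $\varepsilon s_n$, where $\varepsilon<1/4$. Applying (4.1) at the stages at which these members occur gives, for $|y|\le K-1$,

$$q_j\big(g_n(y-4\varepsilon)\big)\le q\big(g_n(y)\big)\le q_j\big(g_n(y+4\varepsilon)\big).$$

The conclusion follows from (a) and (c). $\square$

The second lemma provides the local models. In Case II we replace $g_n$ by $g_n(y_0+\cdot)$ before reducing, so that $y_0=0$. Put $e_t(y)=e^{-t}y$ in Cases I and II, and $e_t(y)=y+t$ in Case III. In all three cases let $\Theta=\{t:e_t\in\mathbb G\}$.

**Lemma 4.2.** *In Cases I, II and III, all but finitely many windows can be partitioned into classes, called tracks, as follows. Each track $C$ has an increasing homeomorphism $\theta_C$ from an open interval onto $\mathbb R$. There are $u_n\in\Theta$ and $K_n\to\infty$ such that, with $I_n=g_n[-K_n,K_n]$ and for all sufficiently large indices:*

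*(T1) for $n\in C$, the function $e_{-u_n}\circ\theta_C\circ g_n$ differs from the identity by $o(1)$, uniformly on $[-K_n,K_n]$;*

*(T2) if $n$ and $m$ are on different tracks, $I_n$ meets $I_m$ and $s_m\le s_n$, then $s_m\le s_n/\max(K_n,K_m)^3$;*

*(T3) in Cases I and II, in the situation of (T2), $s_n$ exceeds every width on the track of $m$;*

*(T4) in Case III, $\theta_C$ is linear between consecutive centres, $\theta_C(x_n)=u_n$, and the slope of $\theta_C$ on $g_n[-3K_n,3K_n]$ lies between $1/(2s_n)$ and $2/s_n$.*

**Proof:** By Lemma 3.1, compactness and the definition of $\mathbb G$, there are $\rho_n\to\infty$ with the following property: every window within distance $\rho_n$ of $g_n$ is within $1/\rho_n$ of some $g_ne_t$ with $t\in\Theta$. Discard finitely many windows so that $\rho_n\ge10$. The windows within distance $\rho_n$ of $g_n$ are then ordered by their parameters $t$.

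Say that $m$ *follows* $n$ if

- $d(g_n,g_m)\le\frac12\min(\rho_n,\rho_m)$,
- $m$ comes immediately after $n$ in the order around $g_n$, and
- $n$ comes immediately before $m$ in the order around $g_m$.

If $t$ is the parameter of $m$, then $t\ge9/10$. We call the arc $\{g_ne_u:0\le u\le t\}$ a *link of duration $t$*. The tracks are the maximal sequences of windows following one another.

Let $D_n$ be the distance from $g_n$ to the windows and links of the other tracks. We claim that

$$D_n\to\infty.\tag{4.2}$$

Fix $R$. For large $n$, the windows within distance $R+1$ of $g_n$ are consecutive members of its track. Suppose that $g_n$ is within distance $R$ of a link starting at $g_k$. Then $k$ is large too, so $g_n$ takes part in the order around $g_k$. It cannot lie between the ends of the link. Hence it is within distance $R+1$ of one of them, and belongs to their track. This proves (4.2).

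Choose $u_n\in\Theta$ along each track so that $u_m-u_n$ is the duration of the link whenever $m$ follows $n$.

In Case III, interpolate the values $\theta_C(x_n)=u_n$ linearly. Beyond a first or last window $n$, use the slope $1/s_n$. Along a link,

$$s_m=s_n(1+o(1)),\qquad x_m=x_n+s_n(t+o(1)).$$

Hence (T1) and (T4) hold if $K_n$ grows slowly enough.

In Cases I and II, along a link,

$$s_m=s_ne^{-t+o(1)},\qquad |x_m-x_n|\le2s_m/\rho_n.$$

The widths decrease geometrically, so each track has a widest window. Let $x_C$ be the last centre of the track, or the limit of its centres. Then $|x_n-x_C|$ is at most $s_n/5$ and is $o(s_n)$. Let $\ell$ interpolate the values $\ell(\log s_n)=-u_n$ linearly, with slope $1$ beyond the first and last points, and put

$$\theta_C(x)=\operatorname{sgn}(x-x_C)\exp\ell\big(\log|x-x_C|\big).$$

Again (T1) holds if $K_n$ grows slowly enough.

Finally, require $K_n\ge10$ and $5K_n^5\le\cosh D_n$, which is possible for large $n$ by (4.2). If (T2) failed, then with $K=\max(K_n,K_m)$ we would have

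$$\cosh d(g_n,g_m)\le1+\tfrac12(4K^2+1)K^3<5K^5,$$

a contradiction.

If (T3) failed, the track of $m$ would contain a window or a point of a link with width within a factor $2$ of $s_n$ and centre within $2s_n$ of $x_m$. By (T2), $|x_m-x_n|\le(K_n+1)s_n$. This would give $\cosh D_n<5K_n^5$, again a contradiction. $\square$

Below we disregard finitely many further windows when convenient, without altering the tracks.

**Proof of Theorem 4.1:**

*Step 1: necessity.* Stability is Proposition 3.2. Suppose that we are in Case III with $\gamma>0$. Consider an $R$-chain with increasing centres and large indices. Consecutive windows differ, up to a small error, by a translation whose size lies in a fixed compact subset of $[1/2,\infty)$. By Proposition 3.2, the constants $\alpha_n$ grow by a factor at least $e^{\gamma/4}$ at each step.

Since $\psi$ is strictly increasing, the increment of $q$ between consecutive centres lies between two fixed positive multiples of $\alpha_n$. An infinite chain with bounded increasing centres would therefore make $q$ unbounded on a bounded interval. This proves (1).

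In an overpass, the number of centres of $C_j$ in each third of $g_{n_j}[u,v]$ tends to infinity. By the geometric growth, the increment of $q$ over the first third is negligible compared with its increment over the whole interval. So $\psi$ is constant on the interior of the first third of $[u,v]$, a contradiction.

The case $\gamma<0$ follows by reflection. This proves (2) and (3).

*Step 2: sufficiency in Cases I, II and IV.* An affine $\psi$ is always obtained from $q(x)=x$. This settles Case IV, and also Case III when $\Theta=\mathbb R$ and $\gamma=0$.

In Cases I and II, associate with each track $C$ the interior $P$ of $I_n$, where $n$ is its widest retained window, and put $m_P=\psi\circ\theta_C$. We check the hypotheses of Lemma 4.1.

As $n\to\infty$, either the index of the widest window of its track is large, or $s_n$ is small relative to the width of that window. So (a) follows from (T1) and stability. Condition (b) follows from (T2) and $s_n\le2$.

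For (c), let a member shorter than $P(n)$, defined by the window $m$, meet $g_n[-K,K]$. If $s_m>s_n$, then (T3) and (T2) would make this member longer than $P(n)$. Hence $s_m\le s_n$, and its length is at most $2s_n/K_n^2$.

*Step 3: sufficiency in Case III with $\gamma\ne0$.* By reflection, assume $\gamma>0$. There is then no overpass, and no infinite chain whose centres increase to a finite limit.

The *gap* of a point $x$ on the track $C$ is the distance from $\theta_C(x)$ to $\{u_m:m\in C\}$. We shall choose points on the tracks, called *cuts*, such that

$$\text{for each } R,\text{ only finitely many cuts have gap at most } R.\tag{4.3}$$

For an integer $L\le K_n$, divide $g_n[-L,L]$ into closed intervals $J$ of length $s_n/L$. Say that a track $C$ not containing $n$ *runs under* $J$ if $J$ is covered by intervals $I_m$ with $m\in C$ and $s_m\le s_n$.

For fixed $L$ and large $n$, every such track has a point of gap at least $L$ in $J$. Otherwise, by (T2) and (T4), its windows centred in $J$ would form a $(2L+1)$-chain with widths $o(s_n)$, spanning the middle third of $J$. Infinitely many such $n$ would give an overpass. The assertion therefore remains true with $L=L_n$, if $L_n\to\infty$ slowly enough.

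For each large $n$, each of its intervals $J$, and each track running under $J$, cut the track at a point of $J$ of largest gap. To verify (4.3), it remains to consider a fixed $J$ under which infinitely many tracks run. If infinitely many of these cuts had bounded gap, infinitely many disjoint $R$-chains would span the middle third of $J$, for some $R$. Their widths would tend to $0$ by Lemma 3.1. The later chains would then form an overpass with windows of the earlier ones. So (4.3) holds.

We add a second family of cuts. If the centres of a track increase to a finite limit, the durations of its links are unbounded in that direction. On the $j$-th such track, cut at the midpoints of a sequence of links approaching the limit, the $i$-th of which has duration at least $i+j$. Property (4.3) is preserved.

Remove from $g_n(-L_n/2,L_n/2)$ the cuts of the track of $n$, and let $I_n'$ be the component containing $x_n$. By (4.3), $g_n^{-1}I_n'$ eventually contains every compact set. Let $\mathcal P$ consist of the components of $\bigcup_{n\in C}I_n'$, for all tracks $C$, with $m_P=\psi\circ\theta_C$.

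No member contains a cut of its own track. Since $\gamma>0$, the function $\psi$ is bounded below. The second family of cuts makes $m_P$ bounded near a finite right endpoint. Condition (a) follows from (T1).

Now let $P\in\mathcal P$, on a track $C$ not containing $n$, meet $I_n'$ at a point of $I_m'$, where $m\in C$ and $s_m\le s_n$. Every $m'\in C$ for which $I_{m'}$ meets $I_n$ then has $s_{m'}\le s_n$. Otherwise (T2) would place $x_m$ in $g_{m'}[-3K_{m'},3K_{m'}]$, and (T4) would give $s_m\ge s_{m'}/4$, contrary to (T2).

Consequently $C$ runs under, and is cut in, any interval $J$ of the window $n$ that is contained in $P$. So $P$ contains no such interval, and

$$|P|\le3s_n/L_n .$$

This gives (b). It also gives (c), because if $s_m>s_n$, the same bound with the roles exchanged shows that $P(n)$ is the shorter interval. Lemma 4.1 applies.

*Step 4: sufficiency in Case III with $\Theta=\lambda\mathbb Z$ and $\gamma=0$.* Overpasses are now allowed, so we compose the local models instead of substituting them. Normalize $\psi$ so that $\psi(0)=0$ and $\psi(y+\lambda)=\psi(y)+\lambda$.

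A *cell* is an interval $J=\theta_C^{-1}[i\lambda,(i+1)\lambda]$ contained in $g_n[-K_n/2,K_n/2]$ for some $n\in C$. Put $K_J=K_n$ for one such $n$. We may assume that all $K_J$ exceed a large constant.

Cells of one track have disjoint interiors, and adjacent ones have comparable lengths. Suppose that $J$ and $J'$ lie on different tracks, that $|J'|\le|J|$, and that their distance is at most $|J|$. Then (T2) and (T4) give

$$|J'|\le4|J|/\max(K_J,K_{J'})^3.\tag{4.4}$$

Choose increasing $C^2$ diffeomorphisms $\Phi_J$ of $\mathbb R$, equal to the identity off $J$, with

$$\Phi_J'\le K_J,\qquad|\Phi_J''/\Phi_J'|\le K_J/|J|.$$

Since $K_J\to\infty$, they can be chosen so that, after rescaling $J$ to $[0,\lambda]$, they converge to $\psi$ at its continuity points in $(0,\lambda)$.

Cells of the same dyadic length have disjoint interiors, so their maps combine into one homeomorphism. Compose these homeomorphisms, with the longest cells outermost. The partial compositions satisfy the analogue of (4.1), and so have a subsequential limit $q$.

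Fix $K$. Write a partial composition as $A\circ B\circ S$, where $B$ collects the dyadic lengths within a factor $8$ of $\lambda s_n$, $A$ the longer ones and $S$ the shorter ones. On $g_n[-K,K]$, by (4.4), $S$ moves points by $o(s_n)$, and $B$ involves only cells of the track of $n$. Thus $g_n^{-1}Bg_n\to\psi$. It remains to show that the oscillation of $\log A'$ on $V_0=g_n[-K-2\lambda,K+2\lambda]$ tends to $0$.

Follow $V_0$ through the factors of $A$, starting from the innermost. Let $J_1,J_2,\dots$ be the cells that it meets, and $V_i$ its image after $J_i$. When it straddles two adjacent cells of one track, treat them together and use the larger value of $K_J$. Put

$$r_i=K_{J_i}|V_{i-1}|/|J_i|.$$

The $i$-th factor contributes $O(r_i)$ to the oscillation, and $|V_i|\le r_i|J_i|$. By (4.4), $r_1=O(K_n^{-2})$. Inductively, $V_i$ is short and still meets $J_i$, so (4.4) applies to $J_i$ and $J_{i+1}$ and gives

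$$r_{i+1}\le r_i\,K_{J_{i+1}}|J_i|/|J_{i+1}|\le r_i/2 .$$

The total oscillation is $O(K_n^{-2})$. Hence $q\circ g_n\to\psi$ in type. $\square$

When consecutive systems have comparable windows, the conditions become simpler, and the domains of attraction reduce to classical ones.

**Corollary 4.1.** *Assume (3.1), Case III, and $\sup_nd(g_n,g_{n+1})<\infty$. Then $x_n$ has a limit $x^*\in[-\infty,\infty]$. Among continuous limit laws, every index occurs if $x^*$ is infinite. If $x^*$ is finite, exactly the indices $\gamma\le0$ occur when it is approached from the left, and exactly the indices $\gamma\ge0$ when it is approached from the right.*

*All but finitely many reduced windows lie on one track $C$. If $\Theta=\mathbb R$, then $F$ is attracted to the law of index $\gamma$ if and only if $U=q\circ\theta_C^{-1}$ satisfies*

$$\frac{U(t+y)-U(t)}{U(t+1)-U(t)}\longrightarrow\frac{e^{\gamma y}-1}{e^\gamma-1},\qquad y\in\mathbb R,$$

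*as $t\to\lim_n\theta_C(x_n)\in\{-\infty,\infty\}$. The right side is read as $y$ when $\gamma=0$.*

**Proof:** By (4.2) and Lemma 3.1, the sequence eventually follows one end of one track, whose links have bounded duration. By (T4) there is no overpass, and the first assertions follow from Theorem 4.1. Every $t$ far enough along that end is within bounded distance of some $u_n$. So the last assertion follows from (T1) and Proposition 3.1. $\square$

**Example 4.1.** Consider $k_n\to\infty$ parallel strings of $l_n$ components, so that $Y_a=\Lambda$. Up to a distance tending to $0$, the windows are given by

$$x_n=\log\frac{\log k_n}{l_n},\qquad s_n=\frac1{\log k_n}.$$

When $\Theta=\mathbb R$, the index $\gamma$ is the usual extreme value index. With $L=\log n$, the exact classes for some shapes are as follows.

| $k_n$ | $l_n$ | $\mathbb G$ | All continuous limit types |
|---|---|---|---|
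| $n$ | $\lfloor L-\sqrt L\rfloor$ | all translations | Gumbel and Fréchet |
| $n$ | $\lfloor L\rfloor$ | all increasing affine maps | Gumbel only |
| $n$ | $\lfloor L+\sqrt L\rfloor$ | all translations | Gumbel and Weibull |
| $n$ | $n$ | all translations | Gumbel, Fréchet and Weibull |
| $n$ | $\lfloor e^{\lambda n/L}\rfloor$ | translations by $\lambda\mathbb Z$ | continuous $G$ with $G^{e^\lambda}$ of the type of $G$ |
| $n$ | $2^n$ | trivial | all continuous laws |
| $\lfloor e^n\rfloor$ | $n$ | all dilations about $0$ | laws of $\Lambda_+^\alpha-c\,\Lambda_-^\alpha$, with $\alpha,c>0$ |

In the first and third rows, $x_n=\pm L^{-1/2}+O(1/L)$. Windows at bounded distance therefore have asymptotically equal widths. The stretches on which $l_n$ is constant supply all small translations, and Corollary 4.1 applies.

In the second row, $x_n/s_n$ is the fractional part of $L$, up to $o(1)$. This produces dilations as well as translations.

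In the next three rows, $x_n\to-\infty$, and $(x_n-x_{n+1})/s_n$ tends to $0$, $\lambda$ and $\infty$, respectively. In the last row, $x_n=o(s_n)$ and $s_n\sim1/n$.

**Remark 4.1.** Suppose that $q$ has a positive derivative with $\log q'$ uniformly continuous, as it does for Weibull components. If (3.1) holds and $s_n\to0$, Proposition 3.1 gives the limit $Y_a$ itself. The condition $s_n\to0$ holds for two levels whenever $k_n\to\infty$ and, by Lemma 2.1, whenever the number of levels tends to infinity.

## REFERENCES

[1] Ahlberg, D. and Steif, J.E. (2017). Scaling limits for the threshold window: when does a monotone Boolean function flip its outcome?, *Ann. Inst. H. Poincaré Probab. Statist.*, **53**, 2135–2161.

[2] Ali Khan, T.; Devroye, L. and Neininger, R. (2005). A limit law for the root value of minimax trees, *Electron. Commun. Probab.*, **10**, 273–281.

[3] Balkema, A.A. (1973). *Monotone Transformations and Limit Laws*, Mathematical Centre Tract 45, Amsterdam.

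[4] Balkema, A.A. and de Haan, L. (1978). Limit distributions for order statistics I, II, *Theory Probab. Appl.*, **23**, 77–92 and 341–358.

[5] Canto e Castro, L.; de Haan, L. and Temido, M.G. (2001). Rarely observed sample maxima, *Theory Probab. Appl.*, **45**, 658–662.

[6] Chernoff, H. and Teicher, H. (1965). Limit distributions of the minimax of independent identically distributed random variables, *Trans. Amer. Math. Soc.*, **116**, 474–491.

[7] Duren, P.L. (1983). *Univalent Functions*, Springer, New York.

[8] Gnedenko, B.V. (1943). Sur la distribution limite du terme maximum d'une série aléatoire, *Ann. of Math.*, **44**, 423–453.

[9] Green, R.F. (1976). Partial attraction of maxima, *J. Appl. Probab.*, **13**, 159–163.

[10] Kołowrocki, K. (1993). *On a Class of Limit Reliability Functions for Series-Parallel and Parallel-Series Systems*, Maritime University Press, Gdynia.

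[11] Kołowrocki, K. (2004). *Reliability of Large Systems*, Elsevier.

[12] de Melo, W. and van Strien, S. (1993). *One-Dimensional Dynamics*, Springer, Berlin.

[13] Reis, P. and Canto e Castro, L. (2009). Limit model for the reliability of a regular and homogeneous series-parallel system, *REVSTAT*, **7**(3), 227–243.

[14] Smirnov, N.V. (1949). Limit distributions for the terms of a variational series (in Russian), *Trudy Mat. Inst. Steklov*, **25**, 3–60.
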